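\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\had}{\operatorname{had}}
\newcommand{\Rlin}{R^{\mathrm{lin}}}
\newcommand{\sbar}{\overline{\sigma}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Linear Smoothers Are Minimax for Policy Learning under
Convex Bounds on Absolute Pairwise Contrasts, up to a Sharp Logarithmic Factor}}
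\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker observes independent Gaussian estimates of $K$ treatment
effects and chooses which tasks to treat. With weak signals, good decisions
require a restriction that links the effects. We study all \emph{pairwise
classes}: known convex restrictions on the absolute values of contrasts that
each involve at most two tasks. These include H\"older, Sobolev and total
variation bounds on arbitrary graphs. For arbitrary welfare weights and known
noise levels at most $\sbar$, one convex program determines the minimax welfare
regret $R^\ast$, and gives a linear smoothing policy that attains it, up to a
factor of order $\log(2\min\{K,\sbar/R^\ast\})$. With bounded noise, the
optimal policy is therefore learnable over a sequence of pairwise classes if
and only if linear smoothers learn it. The logarithm cannot be removed. Indeed,
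for every graph of permitted comparisons, the largest ratio of linear to
unrestricted minimax regret, over pairwise classes, weights and noise levels,
has the order of $\log(2r)$, where $r$ is the size of the graph's largest
complete minor. The ratio is thus bounded on planar graphs. Once contrasts may
involve three tasks, linear smoothers can fail to learn a policy that is
learnable at a polynomial rate.
\end{abstract}

\section{Introduction}

A personalized policy asks an experiment to settle one treatment decision for
each covariate cell \citep{manski,kitagawa}. In digital experiments, the effect
in a single cell is typically no larger than its standard error. \citet{koch}
model this weak-signal regime and describe two cases. If the effects are
bounded but otherwise unrelated, no rule has vanishing worst-case regret. If
they are H\"older smooth in a fixed number of covariates and the design is
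quasi-uniform, thresholding a linear smoother attains the minimax rate.

Many plausible restrictions fit neither case. Effects may jump between customer
segments, depend on a few unknown covariates among many, or vary slowly along a
similarity graph. Cell weights and precisions may differ by orders of
magnitude. This leaves two questions. Which restrictions make the optimal
policy learnable? And does learning it ever require more than a linear
smoother? Estimation theory suggests that it often does. Under squared error
and a total variation bound, linear smoothers lose a power of the sample size
on a line \citep{dj}, and on a two-dimensional grid they can be inconsistent
where nonlinear estimators are consistent \citep{swt}.

We answer both questions for \emph{pairwise classes}, which are defined by a
convex restriction on the absolute values of contrasts of at most two tasks. In
the Gaussian sequence model with a known class and known noise levels at most
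$\sbar$, an explicit convex program has a value $\Lambda$ such that
\[
\frac{c\,\Lambda}{\log(2\min\{K,\sbar/\Lambda\})}
\;\le\; R^\ast \;\le\; \Rlin \;\le\; \Lambda
\]
(Theorem~\ref{thm:main}). Here $R^\ast$ is the minimax regret, $\Rlin$ is the
minimax regret of thresholded linear smoothers, and $c>0$ is universal. No
condition is placed on the design, its dimension or the welfare weights. For
these classes, a polynomial advantage of nonlinear methods cannot occur when
the loss is welfare.

We then determine the worst-case cost of linearity up to universal constants.
For a total variation class on many binary covariates, every linear policy
loses a factor of order $\log K$ (Theorem~\ref{thm:cube}). If contrasts are
confined to the edges of a given graph, the worst-case factor is logarithmic in
the size of its largest complete minor (Theorem~\ref{thm:graph}). It is
therefore bounded on two-dimensional grids, where squared error separates
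linear from nonlinear methods so sharply. The restriction to two tasks per
contrast is also necessary (Proposition~\ref{pro:three}).

The closest general results concern estimation. \citet{dlm} prove that linear
estimators are nearly minimax over orthosymmetric, quadratically convex sets.
\citet{jn} extend this, up to a logarithm of the problem size, to spectratopes
and to losses that include $\ell_1$. Their theorem covers bounded H\"older and
quadratic Sobolev classes. Total variation classes lie outside its useful
range, and a lower bound for estimation does not bound regret from below. On
regular designs, linear estimators are known to be rate optimal over Sobolev
balls when the exponent of the loss does not exceed that of the smoothness norm
\citep[see][]{nemirovski}. For a single binary decision, \citet{stoye},
\citet{ishihara} and \citet{yata} derive minimax regret rules based on linear
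statistics. Our main task is to show that the hardest cases of $K$ such
decisions can nearly be realized at once. For this we combine the modulus of
continuity of \citet{donoho} with random partitions of metric spaces
\citep{kpr,rao,ckr,frt,cf}.

\section{Framework and Notation}

We use the model of \citet{koch} on its rescaled effect scale. Throughout,
$c,C>0$ are universal constants whose values may change between occurrences.

\subsection{Tasks, Policies, and Regret}

Task $k\in[K]$ has an unknown effect $h_k$ and a known weight $p_k>0$, with
$\sum_kp_k=1$.

\begin{assumption}[Gaussian Sequence Model]\label{ass:gauss}
The observations $Z_k\sim\mathcal N(h_k,\sigma_k^2)$ are independent, and the
noise levels $0<\sigma_k\le\sbar$ are known.
\end{assumption}

A decision rule is a measurable map $\pi:\R^K\to[0,1]^K$. Its regret against
the oracle policy is
\[
R(h,\pi)=\sum_{k=1}^Kp_k|h_k|\;\E_h\big|\pi_k(Z)-\one\{h_k>0\}\big|.
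\]
If $\pi_k=\one\{\widehat h_k>0\}$ for an estimator $\widehat h$, a wrong
decision forces $|h_k|\le|\widehat h_k-h_k|$. Hence
\begin{equation}\label{eq:plugin}
R(h,\pi)\le\sum_kp_k\,\E_h|\widehat h_k-h_k|.
\end{equation}

\begin{definition}[Linear Policy]
A deterministic matrix $W\in\R^{K\times K}$ induces the linear policy
$\pi^W_k(Z)=\one\{(WZ)_k>0\}$.
\end{definition}

For a class $\cH\subseteq\R^K$ of effect vectors, we compare
\[
R^\ast=\inf_\pi\sup_{h\in\cH}R(h,\pi)
\qquad\text{and}\qquad
\Rlin=\inf_W\sup_{h\in\cH}R(h,\pi^W).
\]

\subsection{Pairwise Restrictions}

\begin{definition}[Pairwise Class]\label{def:pairwise}
Let $D\in\R^{m\times K}$ have one or two nonzero entries in each row, and let
$\cB\subset[0,\infty)^m$ be nonempty, compact and convex. The associated
pairwise class is
\[
\cH=\bigcup_{\ell\in\cB}\cH_\ell,\qquad
\cH_\ell=\{h\in\R^K:|(Dh)_e|\le\ell_e\text{ for all }e\in[m]\}.
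\]
Its comparison graph joins two tasks when some row of $D$ involves both.
\end{definition}

The rows of $D$ are the contrasts, and $\cB$ is a budget that nature may
distribute among them. Each of the following restrictions defines a pairwise
class, as does any finite intersection of them.
\begin{itemize}
\item \emph{Weak signals:} $|h_k|\le H$ for all $k$.
\item \emph{H\"older smoothness:}
$|h_j-h_k|\le L\operatorname{dist}(x_j,x_k)^\beta$, for task features $x_k$ in
any metric space.
\item \emph{Sobolev and total variation bounds:}
$\sum_{\{j,k\}\in E}\omega_{jk}|h_j-h_k|^q\le L$, for any edge set $E$,
positive edge weights and $q\ge1$.
\item \emph{Unknown covariate importance:}
$|h_j-h_k|\le\sum_i\theta_i|x_{ji}-x_{ki}|$ for all $j,k$ and some
$\theta\ge0$ with $\sum_i\theta_i\le L$.
\item \emph{Relative lifts:} any of the above applied to $h_k/y_k$, where
$y_k>0$ is a known baseline.
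\end{itemize}

\section{Policy Learning under Pairwise Restrictions}

We first construct a linear policy and then show that no rule does much better.
Write $\|h\|_\sigma^2=\sum_jh_j^2/\sigma_j^2$, and let
$s(w)=(\sum_jw_j^2\sigma_j^2)^{1/2}$ be the standard deviation of $w^\top Z$.
Define
\begin{equation}\label{eq:Lambda}
\rho_k(\ell)=\max\{h_k:h\in\cH_\ell,\ \|h\|_\sigma\le1\},
\qquad
\Lambda=\sup_{\ell\in\cB}\sum_{k=1}^Kp_k\rho_k(\ell).
\end{equation}
The modulus $\rho_k(\ell)$ is the largest effect at task $k$ that can hide in
the noise \citep{donoho}. Since $\rho_k(\ell)\le\sigma_k$, we have
$\Lambda\le\sbar$.

\subsection{A Convex Program Gives the Smoother}

Consider smoothers $W=I-FD$ with $F\in\R^{K\times m}$. They correct each raw
estimate by a combination of estimated contrasts. With $W_k$ the $k$th row of
$W$, let
\[
\Psi(F,\ell)=\sum_{k=1}^Kp_k\Big\{\sum_{e=1}^m|F_{ke}|\,\ell_e+s(W_k)\Big\}.
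\]
The two terms control the approximation and estimation errors in
\citet[Proposition~1]{koch}.

\begin{proposition}[Linear Policy by Convex Programming]\label{pro:upper}
Suppose Assumption~\ref{ass:gauss} holds and $\cH$ is pairwise. For every $F$,
\[
\sup_{h\in\cH}R(h,\pi^{I-FD})\le\max_{\ell\in\cB}\Psi(F,\ell),
\qquad\text{and}\qquad
\inf_F\max_{\ell\in\cB}\Psi(F,\ell)=\Lambda.
\]
If every contrast has the form $h_j-h_k$ or $h_k$, the bound $\Rlin\le\Lambda$
remains true when $W$ must be nonnegative with unit row sums.
\end{proposition}

See Appendix~\ref{app:upper} for the proof. For the total variation ball
$\sum_{\{j,k\}\in E}|h_j-h_k|\le L$, the objective is
$L\max_e\sum_kp_k|F_{ke}|+\sum_kp_ks(W_k)$, so that the problem is a
second-order cone program. Row $k$ of $F$ is a flow from task $k$ to the tasks
from which it borrows, and the program trades congestion against noise. Passing
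from congestion to a worst-case choice of edge lengths $\ell$ is a familiar
step in oblivious routing \citep{racke}.

\subsection{Linear Smoothers Learn Whatever is Learnable}

\begin{theorem}[Minimax Regret over Pairwise Classes]\label{thm:main}
Suppose Assumption~\ref{ass:gauss} holds and $\cH$ is pairwise with
$\Lambda>0$. Then
\[
\frac{c\,\Lambda}{\log(2\min\{K,\sbar/\Lambda\})}
\le R^\ast\le\Rlin\le\Lambda .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. If $\Lambda=0$, both regrets vanish
by Proposition~\ref{pro:upper}. The difficulty in the lower bound is that each
task has its own hardest effect vector, and adding these vectors violates the
restrictions. Dividing the effect at each task by its modulus turns the
restrictions into a Lipschitz condition for a single metric on the tasks. The
hardest vector for one task is then nearly hardest for all tasks close to it.
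We partition the tasks into small clusters and join the local vectors with
independent signs. Small balls contain few tasks with a large modulus, so the
loss can be bounded without reference to $K$.

Because $R^\ast\le\Lambda$, Theorem~\ref{thm:main} immediately gives a
criterion for learnability.

\begin{corollary}[Learnability]\label{cor:learn}
Under the conditions of Theorem~\ref{thm:main},
$\Rlin\le\Lambda\le CR^\ast\log(2\sbar/R^\ast)$. Along any sequence of pairwise
classes, weights and noise levels with $\sbar$ fixed,
\[
R^\ast\to0\iff\Rlin\to0\iff\Lambda\to0.
\]
\end{corollary}

For the class $|h_k|\le H$, we have $\Lambda=\sum_kp_k\min\{H,\sigma_k\}$,
which recovers the impossibility conclusion of \citet[Theorem~1]{koch}. Their
model lets the noise levels be unknown in an interval with upper endpoint
$\sbar$. Theorem~\ref{thm:main} applies there with $\Lambda$ computed at
$\sigma_k=\sbar$: the upper bound only improves with less noise, and their
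model contains the case of maximal noise and uninformative variance estimates.

For H\"older classes in a fixed dimension, the same argument removes the
logarithm and needs no quasi-uniformity.

\begin{proposition}[H\"older Effects on Arbitrary Designs]\label{pro:holder}
Suppose Assumption~\ref{ass:gauss} holds. Let $x_1,\dots,x_K\in\R^d$,
$\beta\in(0,1]$ and $L,H>0$, and let $\cH$ be defined by $|h_k|\le H$ and
$|h_j-h_k|\le L\|x_j-x_k\|_2^\beta$ for all $j,k$. Then
$\Rlin\le\Lambda\le C(d/\beta)R^\ast$.
\end{proposition}

We prove this in Appendix~\ref{app:holder}.

\section{The Price of Linearity}

The logarithm in Theorem~\ref{thm:main} could in principle come from our choice
of smoother or from the bound \eqref{eq:plugin}. We show that it is a real cost
of linear policies, and identify the comparison graphs on which it can occur.

\subsection{The Logarithm is Necessary}

Let the tasks be the cells $Q=\{0,1\}^d$ of $d$ binary covariates, so that
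$K=2^d$, and take $p_k=1/K$ and $\sigma_k=1$. Write $x^{(i)}$ for $x$ with its
$i$th coordinate flipped, and set
\[
\|h\|_1=\frac1K\sum_{x\in Q}|h(x)|,\qquad
\TV(h)=\frac1K\sum_{x\in Q}\sum_{i=1}^d|h(x)-h(x^{(i)})|.
\]
With $\kappa=1/512$ and $a=K^{\kappa-1/2}$, consider the weak-signal pairwise
class
\[
\cC_d=\{h:\ \|h\|_\infty\le1,\ \ \|h\|_1+\TV(h)\le a\}.
\]

\begin{theorem}[Logarithmic Separation]\label{thm:cube}
There is a universal $d_0$ such that, for $d\ge d_0$ and the class $\cC_d$ with
equal weights and unit variances,
\[
\Rlin\ge c\,a\qquad\text{and}\qquad R^\ast\le\frac{C\,a}{\log K}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:cube}, covers every matrix $W$, including those
with negative entries. To control its noise, a linear smoother must rely on
distant cells. To represent the target cell faithfully, it must then
extrapolate with large weights of both signs. Rare large effects in small
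subgroups pass through these weights and reverse the decision. A nonlinear rule
can disregard such subgroups at little cost. The statement is asymptotic, and
the constant $d_0$ in our proof is very large.

\subsection{When Linear Smoothers are Minimax up to a Constant}

For a graph $G$ on $[K]$, let $\Gamma(G)$ be the supremum of $\Rlin/R^\ast$
over all weights, all noise levels, and all pairwise classes with $R^\ast>0$
whose comparison graph is a subgraph of $G$. The \emph{Hadwiger number}
$\had(G)$ is the size of the largest complete minor of $G$. That is, it is the
largest number of disjoint connected vertex sets such that every two are joined
by an edge.

\begin{theorem}[Price of Linearity on Every Graph]\label{thm:graph}
Under Assumption~\ref{ass:gauss}, every finite graph $G$ satisfies
\[
c\log(2\had(G))\le\Gamma(G)\le C\log(2\had(G)).
\]
\end{theorem}

See Appendix~\ref{app:graph} for the proof, whose upper bound uses the
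decomposition theorem of \citet{cf}. Planar graphs have $\had(G)\le4$. Take two
discretized covariates, as in the applications of \citet{koch}, and any
pairwise class that compares horizontally or vertically adjacent cells. A
linear policy is then minimax up to a universal constant. With three covariates
this guarantee fails. An $n\times n\times n$ grid with $n\ge2$ has
$\had(G)\ge n$, as one sees by joining row $i$ of one layer to column $i$ of
the next. Its worst-case price is therefore of order $\log K$.

\subsection{Three Tasks per Contrast are Too Many}

\begin{proposition}[Failure with Three-Task Contrasts]\label{pro:three}
Let $d\ge1$, $n=2^d$ and $K=(d+1)n$, with unit variances. There are weights and
a class $\cH\subseteq[-1,1]^K$ of the form in Definition~\ref{def:pairwise},
except that rows of $D$ may have three nonzero entries, for which
\[
\Rlin\ge\frac1{30}\qquad\text{and}\qquad
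R^\ast\le\Big(\frac{\log(2n)}{n}\Big)^{1/4}.
\]
\end{proposition}

The construction, in Appendix~\ref{app:three}, uses three-task contrasts to
encode a fast Walsh--Hadamard transform. Thus convexity and symmetry of the
class are not enough for Corollary~\ref{cor:learn}.

\section{Conclusion}

For Gaussian task-level estimates and a known pairwise class, a convex program
decides whether the optimal policy is learnable and gives a linear policy
within a logarithmic factor of the minimax regret. That factor is sharp, and
its worst-case size on a comparison graph is governed by the graph's largest
complete minor. Our results do not cover one-sided restrictions such as
monotonicity, smoothness of order above one, or adaptation to an unknown class.
We have not tried to optimize the constants.

\begin{thebibliography}{99}\small

\bibitem[Calinescu et~al.(2005)]{ckr}
G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the
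0-extension problem. \emph{SIAM Journal on Computing}, 34(2):358--372, 2005.

\bibitem[Conroy and Filtser(2025)]{cf}
J.~Conroy and A.~Filtser. How to protect yourself from threatening skeletons:
Optimal padded decompositions for minor-free graphs. In \emph{ACM Symposium on
Theory of Computing}, 2025.

\bibitem[Donoho(1994)]{donoho}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of
Statistics}, 22(1):238--270, 1994.

\bibitem[Donoho and Johnstone(1998)]{dj}
D.~L. Donoho and I.~M. Johnstone. Minimax estimation via wavelet shrinkage.
\emph{Annals of Statistics}, 26(3):879--921, 1998.

\bibitem[Donoho et~al.(1990)]{dlm}
D.~L. Donoho, R.~C. Liu, and B.~MacGibbon. Minimax risk over hyperrectangles,
and implications. \emph{Annals of Statistics}, 18(3):1416--1437, 1990.

\bibitem[Fakcharoenphol et~al.(2004)]{frt}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating
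arbitrary metrics by tree metrics. \emph{Journal of Computer and System
Sciences}, 69(3):485--497, 2004.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ishihara and Kitagawa(2021)]{ishihara}
T.~Ishihara and T.~Kitagawa. Evidence aggregation for treatment choice.
arXiv:2108.06473, 2021.

\bibitem[Juditsky and Nemirovski(2018)]{jn}
A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect
observations. \emph{Mathematical Statistics and Learning}, 1(2):171--225, 2018.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa}
T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare
maximization methods for treatment choice. \emph{Econometrica},
86(2):591--616, 2018.

\bibitem[Klein et~al.(1993)]{kpr}
P.~Klein, S.~Plotkin, and S.~Rao. Excluded minors, network decomposition, and
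multicommodity flow. In \emph{ACM Symposium on Theory of Computing}, 1993.

\bibitem[Koch et~al.(2026)]{koch}
B.~Koch, W.~Chou, A.~Bibaut, and N.~Kallus. Policy learning with weak signals.
arXiv:2610.10167, 2026.

\bibitem[Manski(2004)]{manski}
C.~F. Manski. Statistical treatment rules for heterogeneous populations.
\emph{Econometrica}, 72(4):1221--1246, 2004.

\bibitem[Nemirovski(2000)]{nemirovski}
A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on
Probability Theory and Statistics}, Lecture Notes in Mathematics 1738.
Springer, 2000.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.

\bibitem[R\"acke(2008)]{racke}
H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in
networks. In \emph{ACM Symposium on Theory of Computing}, 2008.

\bibitem[Rao(1999)]{rao}
S.~Rao. Small distortion and volume preserving embeddings for planar and
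Euclidean metrics. In \emph{Symposium on Computational Geometry}, 1999.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sadhanala et~al.(2016)]{swt}
V.~Sadhanala, Y.-X. Wang, and R.~J. Tibshirani. Total variation classes beyond
1d: Minimax rates, and the limitations of linear smoothers. In \emph{Advances
in Neural Information Processing Systems}, 2016.

\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics},
8(1):171--176, 1958.

\bibitem[Yata(2021)]{yata}
K.~Yata. Optimal decision rules under partial identification. arXiv:2111.04926,
2021.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Mathematical Proofs}

The lower bounds on $R^\ast$ share the following construction. Fix $\ell\in\cB$
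attaining $\Lambda$; attainment is shown in Appendix~\ref{app:upper}. Write
$\rho_k=\rho_k(\ell)$, and let $u^k$ attain the maximum defining $\rho_k$.
Since both $u^i$ and $-u^i$ are feasible in \eqref{eq:Lambda},
\begin{equation}\label{eq:u}
u^i\in\cH_\ell,\qquad\|u^i\|_\sigma\le1,\qquad u^i_i=\rho_i,\qquad
|u^i_k|\le\rho_k\quad\text{for all }i,k.
\end{equation}
Let $V=\{k:\rho_k>0\}$. For each contrast $(Dh)_e=\lambda h_j+\mu h_k$ with
$\lambda\mu\ne0$ and distinct $j,k\in V$, join $j$ and $k$ by an edge of length
\[
\gamma_e=\frac{\ell_e}{\max\{|\lambda|\rho_j,\,|\mu|\rho_k\}}.
\]
Let $\delta$ be the resulting shortest-path distance on $V$, which may be zero
or infinite, and let $B(k,r)=\{j\in V:\delta(j,k)\le r\}$. A \emph{clustering}
is a family $\cS$ of disjoint subsets of $V$, each $S\in\cS$ being contained in
some ball $B(i_S,1/4)$. A task $k\in V$ is \emph{$t$-padded} if
$B(k,t)\subseteq S$ for some $S\in\cS$.
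Lemmas~\ref{lem:geometry}--\ref{lem:cauchy} are stated and proved in
Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{pro:upper}}\label{app:upper}

Let $h\in\cH_\ell$ and $W=I-FD$. The bias of $(WZ)_k$ is $-(FDh)_k$, so
\[
\E_h|(WZ)_k-h_k|\le\sum_e|F_{ke}|\ell_e+s(W_k).
\]
Together with \eqref{eq:plugin}, this proves the first claim.

The function $\Psi$ is continuous, convex in $F$ and affine in $\ell$, and
$\cB$ is compact and convex. The minimax theorem \citep{sion} gives
$\inf_F\max_\ell\Psi=\max_\ell\inf_F\Psi$. The last maximum is attained because
an infimum of continuous functions is upper semicontinuous. For fixed $\ell$,
the infimum separates over the rows of $F$. Let $\mathbf e_k$ be the $k$th unit
vector. Using $s(w)=\max_{\|h\|_\sigma\le1}w^\top h$ and the minimax theorem
again,
\[
\inf_{f\in\R^m}\Big\{\sum_e|f_e|\ell_e+s(\mathbf e_k-D^\top f)\Big\}
=\max_{\|h\|_\sigma\le1}\Big\{h_k+\inf_f\sum_e
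\big(|f_e|\ell_e-f_e(Dh)_e\big)\Big\}=\rho_k(\ell).
\]
The last step holds because the inner infimum is $0$ for $h\in\cH_\ell$ and
$-\infty$ otherwise. This proves the second claim and shows that the supremum
in \eqref{eq:Lambda} is attained.

For the last claim, restrict $F$ to the convex set on which $I-FD$ is
entrywise nonnegative. The first use of the minimax theorem is unchanged. The
set $\mathcal E=\{h:\|h^+\|_\sigma\le1\}$ has support function $s(w)$ for
$w\ge0$, and $+\infty$ otherwise. By linear programming duality, $\cH_\ell$ has
support function $v\mapsto\inf\{\sum_e|f_e|\ell_e:D^\top f=v\}$. The restricted
infimum for row $k$ is therefore the infimal convolution of these two functions
at $\mathbf e_k$. Both sets have $0$ in their relative interior, so this equals
$\sup\{h_k:h\in\mathcal E\cap\cH_\ell\}$ \citep[Section~16]{rockafellar}. For
contrasts $h_j-h_k$ and $h_k$, the set $\cH_\ell$ is closed under
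$h\mapsto h^+$, so the supremum is again $\rho_k(\ell)$.

Dividing a nonzero row of $W$ by its sum does not change the policy. For a zero
row, the bias bound is at least $|h_k|$, which bounds the regret of any
decision at task $k$. Such a row can thus be replaced by $\mathbf e_k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Only the lower bound remains. Let $T=\{k:\rho_k\ge\Lambda/2\}\subseteq V$.
Since the weights sum to one,
\[
\sum_{k\in T}p_k\rho_k\ge\Lambda/2.
\]
By Lemma~\ref{lem:geometry}, $\sum_{j\in B(k,1/4)}\rho_j^2/\sigma_j^2\le4$ for
every $k\in V$. Each $j\in T$ in this ball contributes at least
$\Lambda^2/(4\sbar^2)$. Hence
\[
|T\cap B(k,1/4)|\le n:=\min\{K,\,16\sbar^2/\Lambda^2\}.
\]
Lemma~\ref{lem:ckr}, with $U=T$, gives a random clustering in which each
$k\in T$ is $t$-padded with probability at least $1/2$, where
$t=1/(64(1+\log n))$. In some realization, the sum of $p_k\rho_k$ over padded
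tasks is therefore at least $\Lambda/4$. Lemma~\ref{lem:assouad} yields
$R^\ast\ge t\Lambda/52$. Finally, $M=\min\{K,\sbar/\Lambda\}$ satisfies $M\ge1$
and $n\le16M^2$, so $1+\log n\le6\log(2M)$. \qed

\subsection{Proof of Proposition~\ref{pro:holder}}\label{app:holder}

Here $\cB$ is a single point. Small constant vectors belong to $\cH$, so
$V=[K]$. Every pair of tasks is joined by an edge of length
$\gamma_{jk}=L\|x_j-x_k\|_2^\beta/\max\{\rho_j,\rho_k\}$. By \eqref{eq:AB}
below,
\[
\min\{\rho_j,\rho_k\}\ge(1-\gamma_{jk})\max\{\rho_j,\rho_k\}.
\]
Multiplying along a shortest path shows that $3/4\le\rho_j/\rho_k\le4/3$ for
all $j\in B(k,1/4)$. Such a path stays in $B(k,1/4)$. Summing along it, and
using the triangle inequality for $\|\cdot\|_2^\beta$, gives
$L\|x_j-x_k\|_2^\beta\le\rho_k/3$.

Let $T$ be a maximal set of tasks whose pairwise $\delta$-distances exceed
$1/16$. Every task is within $1/16$ of $T$. Distinct $i,j\in T\cap B(k,1/4)$
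satisfy $L\|x_i-x_j\|_2^\beta\ge3\rho_k/64$. Since $(1/3)/(3/64)<8$, comparing
volumes of Euclidean balls gives
\[
|T\cap B(k,1/4)|\le(1+2\cdot8^{1/\beta})^d\le24^{d/\beta}.
\]
Lemma~\ref{lem:ckr}, with $U=V$, and Lemma~\ref{lem:assouad} now give
$R^\ast\ge c(\beta/d)\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

\paragraph{Linear Policies.}
Fix $W$ and draw $h$ from the distribution of Lemma~\ref{lem:cauchy}. Apply
that lemma at each $x\in Q$, with $w$ the row of $W$ indexed by $x$ and
$s=\|w\|_2$. Averaging over $x$,
\[
\sup_{h\in\cC_d}R(h,\pi^W)\ge\E\big[R(h,\pi^W)\one\{h\in\cC_d\}\big]\ge ca.
\]

\paragraph{Approximating Sets.}
For the upper bound we use two standard facts about nonempty sets
$A\subseteq Q$ \citep[Chapter~2]{odonnell}. In terms of the Fourier
coefficients of $\one_A$,
\begin{equation}\label{eq:boolean}
\TV(\one_A)=4\sum_{S\subseteq[d]}|S|\,\widehat{\one_A}(S)^2,
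\qquad
\TV(\one_A)\ge2\|\one_A\|_1\log_2\frac1{\|\one_A\|_1}.
\end{equation}
The second is the edge-isoperimetric inequality. Choose a universal $\theta>0$
so small that $r=\lfloor\theta d\rfloor$ satisfies
$v:=\sum_{i\le r}\binom di\le K^{\kappa/2}$. Let $\mathcal A$ consist of the
sets $\{P>1/2\}$, where $P$ is a polynomial of degree at most $r$. Its VC
dimension is at most $v$, so $|\mathcal A|\le(K+1)^v$ by Sauer's lemma. Given
$A$, let $P$ be the Fourier truncation of $\one_A$ at degree $r$ and put
$A'=\{P>1/2\}$. On $A\triangle A'$ we have $|\one_A-P|\ge1/2$. Thus
\begin{equation}\label{eq:setapprox}
\|\one_A-\one_{A'}\|_1\le4\sum_{|S|>r}\widehat{\one_A}(S)^2\le\TV(\one_A)/r.
\end{equation}

\paragraph{Approximating Effects.}
Let $h\in\cC_d$ and $\eta=a/d$. We have
$\int_0^\infty\TV(\one\{h>t\})\,dt=\TV(h^+)\le a$. Hence, for some
$t_0\in[0,\eta]$, the sets $A_i=\{h>t_0+i\eta\}$ satisfy
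\[
\eta\sum_{i\ge0}\TV(\one_{A_i})\le a,
\qquad
\Big\|h^+-\eta\sum_{i\ge0}\one_{A_i}\Big\|_\infty\le\eta.
\]
Put $N=\lceil dK^\kappa\rceil$. For $i\ge N$, Markov's inequality gives
$\|\one_{A_i}\|_1\le a/(N\eta)\le K^{-\kappa}$, and then \eqref{eq:boolean}
gives $\|\one_{A_i}\|_1\le\TV(\one_{A_i})/(2\kappa d)$. We discard these sets
and apply \eqref{eq:setapprox} to the others. For large $d$,
\[
\Big\|h^+-\eta\sum_{0\le i<N}\one_{A_i'}\Big\|_1
\le\eta+\frac ar+\frac a{2\kappa d}\le\frac{Ca}d.
\]
The same applies to $(-h)^+$. There is thus a fixed finite family $\cF$ that
approximates every $h\in\cC_d$ within $Ca/d$ in $\|\cdot\|_1$, with
\[
\log|\cF|\le2Nv\log(K+1)\le Cd^2K^{3\kappa/2}.
\]

\paragraph{A Nonlinear Rule.}
Among the policies $\one\{f>0\}$ with $f\in\cF$, select one that maximizes the
empirical welfare $K^{-1}\sum_xZ(x)\one\{f(x)>0\}$. By \eqref{eq:plugin}, one
fixed candidate has regret at most $Ca/d$. The error in each empirical welfare
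is a centered Gaussian with variance at most $1/K$. Selection therefore adds at
most the expected maximum of these errors, which is bounded by
\[
\sqrt{2\log|\cF|/K}\le CdK^{3\kappa/4-1/2}=Ca\,dK^{-\kappa/4}.
\]
Since $d^2K^{-\kappa/4}$ is bounded, $R^\ast\le Ca/d$. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\paragraph{Upper Bound.}
We use the main theorem of \citet{cf} in the following form. Suppose a
connected graph with positive edge lengths has no complete minor on $r\ge2$
vertices, and let $\Delta>0$. Then there is a random partition of its vertices
into sets of diameter at most $\Delta$ in the shortest-path metric, such that
each ball of radius $c\Delta/\log r$ lies in a single set with probability at
least $1/2$. For planar graphs, the earlier theorem of \citet{kpr} suffices.

In the graph defining $\delta$, contract the edges of length zero, keep the
shortest of any parallel edges, and treat each component separately. Every
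resulting graph is a minor of $G$. Taking $r=\had(G)+1$ and $\Delta=1/4$ gives
a random clustering in which each $k\in V$ is $t$-padded with probability at
least $1/2$, where $t=c/\log(2\had(G))\le1$. Lemma~\ref{lem:assouad} and
Proposition~\ref{pro:upper} give $R^\ast\ge t\Lambda/26\ge t\Rlin/26$.

\paragraph{Lower Bound.}
Since $\Gamma(G)\ge1$, we may assume
$d:=\lfloor\log_2\had(G)\rfloor\ge d_0$. Choose disjoint connected vertex sets
$V_x$, indexed by $x\in\{0,1\}^d$, with an edge between every two. Let $\cH$
consist of the vectors that equal $h(x)$ on each $V_x$ for some $h\in\cC_d$,
and vanish elsewhere. This class is pairwise with comparison graph inside $G$.
Indeed, constancy is imposed by zero bounds along a spanning tree of each
$V_x$, and each difference $h(x)-h(y)$ is read off an edge between $V_x$ and
$V_y$.

For $j\in V_x$, set $\sigma_j^2=|V_x|$ and $p_j=P\,2^{-d}/|V_x|$. Take $P=1$ if
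the sets cover $G$. Otherwise take $P=1/2$, and give the remaining vertices
equal weights and unit variances. The averages of $Z$ over the sets $V_x$
reproduce the experiment of Theorem~\ref{thm:cube}, so $R^\ast\le CPa/d$ with
$a=2^{(\kappa-1/2)d}$.

Any linear statistic $(WZ)_k$ is Gaussian with mean $\sum_yw(y)h(y)$, where
$w(y)=\sum_{j\in V_y}W_{kj}$. By the Cauchy--Schwarz inequality, its variance
satisfies
\[
s^2\ge\sum_y|V_y|\sum_{j\in V_y}W_{kj}^2\ge\|w\|_2^2.
\]
Applying Lemma~\ref{lem:cauchy} to each $k\in V_x$ and summing gives
$\Rlin\ge cPa$. Hence $\Gamma(G)\ge cd$. \qed

\subsection{Proof of Proposition~\ref{pro:three}}\label{app:three}

Index the tasks by $(t,x)$ with $t\in\{0,\dots,d\}$ and $x\in\{0,1\}^d$. Give
weight $1/(2n)$ to each task in layer $t=0$, and $1/(2nd)$ to each other task.
Let $x^{t\to b}$ be $x$ with coordinate $t$ set to $b$. Define $\cH$ by
\[
2h_t(x)-h_{t-1}(x^{t\to0})-(-1)^{x_t}h_{t-1}(x^{t\to1})=0\quad(1\le t\le d),
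\qquad\sum_x|h_d(x)|\le1.
\]
Each map $h_{t-1}\mapsto h_t$ is $2^{-1/2}$ times an orthogonal map and does
not increase the supremum norm. Let $v^y$ solve the recursion with
$v_0^y(x)=(-1)^{x^\top y}$. Then $v^y_d$ is the indicator of $y$, so $\cH$ is
the convex hull of the $2n$ vectors $\pm v^y$. The $v^y$ are orthogonal, with
$\|v^y\|_\infty\le1$ and $\|v^y\|_2^2\le2n$.

Draw $h$ uniformly from these $2n$ vectors, and consider a row $w$ of a linear
policy at a task in layer $0$. If $w=0$, the decision is wrong with probability
$1/2$. Otherwise, Bessel's inequality gives $\E(w^\top h)^2\le2\|w\|_2^2$. Let
$\Phi$ be the standard normal distribution function. As $u\mapsto\Phi(-u)$ is
convex and decreasing on $[0,\infty)$, the decision is wrong with probability
at least
\[
\E\,\Phi\big(-|w^\top h|/\|w\|_2\big)\ge\Phi(-\sqrt2).
\]
Effects in layer $0$ have absolute value one, so
$\Rlin\ge\Phi(-\sqrt2)/2>1/30$.

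Now let $\widehat h$ be the Euclidean projection of $Z$ onto $\cH$. For
$h\in\cH$, convexity gives
$\|\widehat h-h\|_2^2\le(Z-h)^\top(\widehat h-h)$. Therefore
\[
\E\|\widehat h-h\|_2^2\le\E\max_y|(Z-h)^\top v^y|\le2\sqrt{n\log(2n)}.
\]
All weights are at most $1/(2n)$. By \eqref{eq:plugin} and Jensen's inequality,
thresholding $\widehat h$ has regret at most $(\log(2n)/n)^{1/4}$. \qed

\subsection{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[Nearby Tasks Share a Hardest Vector]\label{lem:geometry}
If $i\in V$ and $k\in B(i,1/4)$, then $|u^i_k|\ge\rho_k/2$. Consequently,
$\sum_{k\in B(i,1/4)}\rho_k^2/\sigma_k^2\le4$.
\end{lemma}

\begin{proof}
Put $y_k=|u^i_k|/\rho_k\in[0,1]$ for $k\in V$. Consider an edge with contrast
$\lambda h_j+\mu h_k$, labeled so that
$A_1:=|\lambda|\rho_j\ge A_2:=|\mu|\rho_k$. Every $h\in\cH_\ell$ satisfies
$\big||\lambda h_j|-|\mu h_k|\big|\le\ell_e$. Taking $h=u^j$ and using
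\eqref{eq:u} gives
\begin{equation}\label{eq:AB}
A_1-A_2\le\ell_e=\gamma_eA_1.
\end{equation}
Taking $h=u^i$ gives $|A_1y_j-A_2y_k|\le\ell_e$. Together,
\[
A_1|y_j-y_k|\le|A_1y_j-A_2y_k|+(A_1-A_2)y_k\le2\gamma_eA_1.
\]
Thus $y$ is $2$-Lipschitz for $\delta$. As $y_i=1$, the first claim follows.
The second follows from $\|u^i\|_\sigma\le1$.
\end{proof}

\begin{lemma}[Lower Bound from a Clustering]\label{lem:assouad}
For every clustering $\cS$ and $t\in(0,1]$,
\[
R^\ast\ge\frac t{13}\sum_{k\ \text{$t$-padded}}p_k\rho_k.
\]
\end{lemma}

\begin{proof}
We use Assouad's argument, with signed distances to cluster boundaries as in
\citet{rao}. For $k\in V$ let $\phi_S(k)=\min\{t,\delta(k,V\setminus S)\}$,
where the distance to the empty set is infinite. Set $\phi_S=0$ off $V$. Then
$\phi_S$ vanishes outside $S$ and is $1$-Lipschitz on $V$. For
$\varepsilon\in\{-1,1\}^{\cS}$, define
\[
h^\varepsilon_k=\frac12\sum_{S\in\cS}\varepsilon_S\,\phi_S(k)\,u^{i_S}_k.
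\]
We check that $h^\varepsilon\in\cH_\ell$, one contrast $e$ at a time.

Suppose $e$ involves at most one task of $V$. All $u^i$ vanish off $V$, so
$(Dh^\varepsilon)_e$ is either zero or $(Du^{i_S})_e$ times a factor of
absolute value at most $1/2$, for some $S$. The bound holds in this case.

Suppose next that the contrast is $\lambda h_j+\mu h_k$ with $j,k\in V$. If $j$
and $k$ lie in the same cluster $S$, then with $u=u^{i_S}$,
\[
2|(Dh^\varepsilon)_e|
\le\phi_S(k)|\lambda u_j+\mu u_k|+|\phi_S(j)-\phi_S(k)|\,|\lambda u_j|
\le\ell_e+\gamma_e|\lambda|\rho_j\le2\ell_e.
\]
If they do not, then $\phi_S(j)\le\gamma_e$ for every $S$, and so
$|\lambda h^\varepsilon_j|\le\gamma_e|\lambda|\rho_j/2\le\ell_e/2$. Likewise
$|\mu h^\varepsilon_k|\le\ell_e/2$. This proves membership.

Now let $k\in S$ be $t$-padded. Then $\phi_S(k)=t$, so
$|h^\varepsilon_k|\ge t\rho_k/4$ by Lemma~\ref{lem:geometry}. Pair the sign
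vectors that differ only at $S$. The two effect vectors $h,h'$ of a pair can be
labeled so that $h_k=-h'_k>0$, and they satisfy
$\|h-h'\|_\sigma\le\|u^{i_S}\|_\sigma\le1$. The total variation distance
between their Gaussian laws is thus at most $2\Phi(1/2)-1$. For any rule $\pi$,
\[
\E_h[1-\pi_k(Z)]+\E_{h'}[\pi_k(Z)]\ge2\Phi(-1/2).
\]
Averaged over $\varepsilon$, task $k$ contributes at least
$p_k\Phi(-1/2)\,t\rho_k/4$ to the regret. Summing over the padded tasks and
using $\Phi(-1/2)/4>1/13$ completes the proof.
\end{proof}

The next lemma is the partition of \citet{ckr}, with the local analysis of
\citet{frt}. We include the short proof of the form that we need.

\begin{lemma}[Random Clustering]\label{lem:ckr}
Let $T,U\subseteq V$ and $n\ge1$. Suppose every $k\in U$ satisfies
$\delta(k,T)\le1/16$ and $|T\cap B(k,1/4)|\le n$. Then there is a random
clustering in which each $k\in U$ is $t$-padded with probability at least
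$1/2$, where $t=1/(64(1+\log n))$.
\end{lemma}

\begin{proof}
Draw $r$ uniformly from $[1/16,1/8]$ and, independently, a uniformly random
order of $T$. Assign each point of $V$ to the first point of $T$ within
distance $r$, if there is one. The points assigned to a common center form a
cluster.

Fix $k\in U$, and list $T\cap B(k,1/4)$ as $i_1,i_2,\dots$ by increasing
distance from $k$. Consider the first center in the random order that is within
$r+t$ of $k$. It exists, and it equals some $i_q$ because $r+t\le1/4$. No
earlier center claims a point of $B(k,t)$. Hence $k$ is padded if
$\delta(i_q,k)\le r-t$. Failure therefore requires, for some $q$, that
$|r-\delta(i_q,k)|\le t$ and that $i_q$ precede $i_1,\dots,i_{q-1}$. These two
events are independent and have probabilities at most $32t$ and $1/q$. Summing
over $q$ bounds the failure probability by $32t(1+\log n)=1/2$.
\end{proof}

\begin{lemma}[A Prior that Defeats Every Linear Statistic]\label{lem:cauchy}
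For all sufficiently large $d$, there is a random $h\in\R^Q$ with the following
property. Let $x\in Q$, $w\in\R^Q$ and
$s\ge\|w\|_2=(\sum_yw(y)^2)^{1/2}$ be arbitrary, and let $\zeta$ be standard
normal and independent of $h$. Then, with probability at least $c$,
\[
h\in\cC_d,\qquad|h(x)|\ge ca,\qquad
\one\{w^\top h+s\zeta>0\}\ne\one\{h(x)>0\}.
\]
\end{lemma}

\begin{proof}
Fix an integer $j_0\ge4$ such that
\begin{equation}\label{eq:j0}
2\cdot16^{-j_0}\le\Phi(-4),
\qquad
\exp\{-2^j/(j+1)^4\}\le16^{-(j+1)}\quad\text{for all }j\ge j_0.
\end{equation}
Let $J$ be the integer with $d/8<2^J\le d/4$, and take $d$ large enough that
$J>j_0$. Order the $d$ coordinates uniformly at random. For $j_0\le j\le J$,
let $I_j$ be the set of the first $2^j$ coordinates, and put $I_{J+1}=[d]$. Set
$b_{j_0}=1$ and $b_j=16^{-j}$ for $j>j_0$. Given the order, take independent
standard Cauchy variables $\xi_j(z)$, $z\in\{0,1\}^{I_j}$, and define
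\[
g(y)=\sum_{j=j_0}^Jb_j\,\xi_j(y_{I_j}),\qquad h=\epsilon a\,g.
\]
The universal constant $\epsilon\in(0,1]$ is chosen at the end.

\paragraph{Membership in the Class.}
Let $\overline\xi_j$ be the average of $|\xi_j(z)|$ over its $2^n$ arguments,
where $n=2^j$. Put $q=1-1/n$. Subadditivity of $u\mapsto u^q$ and the Cauchy
moment formula $\E|\xi|^q=1/\cos(\pi q/2)$ give
\[
\E\,\overline\xi_j^{\,q}\le\frac{2^{n(1-q)}}{\cos(\pi q/2)}
=\frac2{\sin(\pi/(2n))}\le2n.
\]
Since $q\ge1/2$, Jensen's inequality gives
$\E\,\overline\xi_j^{\,1/2}\le2^{j+1}$. The $j$th term of $g$ has
$\|\cdot\|_1$ norm $b_j\overline\xi_j$ and depends on $2^j$ coordinates, so its
total variation is at most $2^{j+1}b_j\overline\xi_j$. Hence
\[
\E\big(\|g\|_1+\TV(g)\big)^{1/2}
\le\sum_{j\ge j_0}(3\cdot2^jb_j)^{1/2}\,2^{j+1}=:C_0<\infty.
\]
The function $h$ depends on at most $d/4$ coordinates, so $\|h\|_1\le a$
implies $\|h\|_\infty\le K^{1/4}a\le1$. By Markov's inequality,
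\begin{equation}\label{eq:member}
\Prob(h\notin\cC_d)\le C_0\sqrt\epsilon.
\end{equation}

\paragraph{Weight on the Target Subcube.}
The law of $g$ is invariant under flips of coordinates, so we may take $x=0$.
For $j_0\le j\le J+1$ and $z\in\{0,1\}^{I_j}$, let
\[
w_j(z)=\sum_{y:\,y_{I_j}=z}w(y),\qquad M_j=\sum_z|w_j(z)|,\qquad
\alpha=w_{j_0}(0).
\]
We claim that, with probability at least $1/2$ over the order,
\begin{equation}\label{eq:key}
|\alpha|\le\sum_{j=j_0+1}^Jb_jM_j+\frac{\|w\|_2}a.
\end{equation}

Write $\overline z$ for the fraction of ones in $z$. Put $\theta_j=1/4-1/j$ for
$j\le J$ and $\theta_{J+1}=3/8$, and let
$m_j=\sum_{z:\,\overline z\le\theta_j}|w_j(z)|$. Then $|\alpha|\le m_{j_0}$. By
the triangle inequality, $m_j\le m_{j+1}+\Delta_j$, where
\[
\Delta_j=\sum_{z\in\{0,1\}^{I_{j+1}}}|w_{j+1}(z)|\;
\one\{\overline z>\theta_{j+1},\ \overline{z_{I_j}}\le\theta_j\}.
\]
Given $I_{j+1}$, the set $I_j$ is a uniformly random subset of size $2^j$. Let
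$\tau_j=2^j(\theta_{j+1}-\theta_j)^2$. The inequality of \citet{hoeffding} for
sampling without replacement gives
$\E[\Delta_j\mid I_{j+1}]\le e^{-2\tau_j}M_{j+1}$. By Markov's inequality,
\[
\Prob\big(\Delta_j>e^{-\tau_j}M_{j+1}\big)\le e^{-\tau_j}.
\]
For $j<J$, \eqref{eq:j0} gives $e^{-\tau_j}\le b_{j+1}$. Also
$\tau_J\ge2^J/64\ge\kappa d$. For large $d$, the failure probabilities sum to
at most $1/2$. Outside the failure events,
\[
|\alpha|\le\sum_{j=j_0+1}^Jb_jM_j+e^{-\kappa d}M_{J+1}+m_{J+1}.
\]
By Hoeffding's inequality, at most $Ke^{-d/32}$ points $y\in Q$ have
$\overline y\le3/8$. The Cauchy--Schwarz inequality thus gives
$m_{J+1}\le\sqrt Ke^{-d/64}\|w\|_2$ and $M_{J+1}\le\sqrt K\|w\|_2$. The last
two terms of the display sum to at most $2\sqrt Ke^{-\kappa d}\|w\|_2$. Since
$1/a=\sqrt K\,2^{-\kappa d}$, this proves \eqref{eq:key} for large $d$.

\paragraph{A Wrong Decision.}
Condition on an order that satisfies \eqref{eq:key}, and put
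$\xi=\xi_{j_0}(0)$. We can write
\[
\frac{w^\top h+s\zeta}{\epsilon a}=\alpha\xi+Y,\qquad g(0)=\xi+Y',
\]
with $(Y,Y')$ independent of $\xi$. The variable $Y'$ is centered Cauchy with
scale at most $16^{-j_0}$. Hence
$\Prob(|Y'|>1/2)\le2\cdot16^{-j_0}\le\Phi(-4)$.

Suppose $s>0$. Then $Y$ is the sum of a centered Cauchy variable with scale at
least $\sum_{j=j_0+1}^Jb_jM_j$ and an independent centered normal variable with
standard deviation at least $s/a$. By \eqref{eq:key}, one of these two scales
is positive and at least $|\alpha|/2$. Shifting a symmetric unimodal variable
cannot increase the probability of an interval centered at zero. Conditioning
on the other summand therefore gives
\[
\Prob(|Y|>2|\alpha|)\ge\min\{\Prob(|\xi|>4),\Prob(|\zeta|>4)\}=2\Phi(-4).
\]
So $|Y|>2|\alpha|$ and $|Y'|\le1/2$ hold together with probability at least
$\Phi(-4)$. Given any such $(Y,Y')$, the probability that $1\le|\xi|\le2$ and
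$\xi Y<0$ is $(\arctan2-\arctan1)/\pi>1/10$. On this event the statistic has
the sign of $Y$, while $g(0)$ has the opposite sign and $|g(0)|\ge1/2$.
Removing the conditioning, the decision is wrong and $|h(0)|\ge\epsilon a/2$
with probability at least $c_0=\Phi(-4)/20$.

If $s=0$, then $w=0$ and the rule never treats. The same conclusion holds,
because $\Prob(g(0)\ge1/2)\ge\Prob(\xi\ge1,\,Y'\ge0)=1/8$.

Finally, choose $\epsilon$ so that $C_0\sqrt\epsilon\le c_0/2$. By
\eqref{eq:member}, the three required events hold together with probability at
least $c_0/2$.
\end{proof}

\end{document}
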